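# Validity of the Laplace Approximation to Bayes Factors for Many Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stone's problem, $p$ normal means are each observed with known precision $r$. Under a normal prior, the Laplace approximation to the log Bayes factor, taken at the maximum likelihood estimate, has error of order $p/r$. We ask which priors remove the dependence on $p$. The Cauchy prior of Zellner and Siow does: for data with mean square bounded away from zero, its error is $O(1/r)$ uniformly in $p$.

Among priors given by an infinite exchangeable sequence with densities, we answer the question completely. The error vanishes in probability, however $p$ and $r$ grow and at every mean sequence whose mean square stays away from zero, if and only if the prior is a normal scale mixture whose log mixing density is uniformly continuous away from the origin. The worst-case error, over compact ranges of positive mean square, is $o(p/r)$ if and only if the prior is a normal scale mixture with full support. A third criterion covers data generated from the prior.

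## 1 Introduction

Berger, Ghosh and Mukhopadhyay (2003), henceforth BGM, traced the inconsistency of BIC in the example of Stone (1979) to its failure as an approximation to the Bayes factor. They also noted that the full Laplace approximation has error of order $p/r$ under a normal prior, and they left its general validity open. The usual response is to restrict the growth of $p$. We leave $p$ unrestricted and ask for which *priors* the approximation is valid.

The data are $p$ group means,
$$x=(\bar y_1,\dots,\bar y_p)\sim N_p(\mu,r^{-1}I),$$
and the models are $M_1:\mu=0$ and $M_2:\mu\in\mathbb R^p$. Here $r$ is the number of replicates divided by the known error variance, so it may be any positive real number. We write $s=1/r$ and $c(x)=\|x\|^2/p$, and let $\phi_v$ be the $N_p(0,vI)$ density.

Under a proper prior density $\pi_p$, the marginal density is $m_{p,r}=\pi_p*\phi_s$ and the Bayes factor is $BF_{21}=m_{p,r}(x)/\phi_s(x)$. The Laplace approximation of Kass and Wasserman (1995) and Pauler (1998), called KWP by BGM, is
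$$\log BF_{21}^{KWP}=\frac r2\|x\|^2-\frac p2\log r+\frac p2\log(2\pi)+\log\pi_p(x).$$
Its error is
$$R_{p,r}(x)=\log BF_{21}-\log BF_{21}^{KWP}=\log\frac{m_{p,r}(x)}{\pi_p(x)},\tag{1}$$
and its worst-case error over a range of mean squares is
$$\epsilon_{p,r}(a,b)=\operatorname{ess\,sup}\{|R_{p,r}(x)|:a\le c(x)\le b\}.$$

We call a prior *exchangeable* if $\pi_p$ is the density of the first $p$ terms of one infinite exchangeable sequence, not depending on $r$. By de Finetti's theorem, the $\mu_i$ are then iid from a random distribution $G$, whose law we denote by $\Pi$. This covers independent, hierarchical and nonparametric priors. A *normal scale mixture* is the special case
$$\pi_p=\int_0^\infty\phi_v\,\Lambda(dv),\tag{2}$$
in which all coordinates share one random variance. The Cauchy and Smooth Cauchy priors studied by BGM both have this form.

Work on Laplace approximations in growing dimension has mostly sought sufficient conditions on derivatives; see Shun and McCullagh (1995), Barber, Drton and Tan (2015) and Tang and Reid (2025). In our notation, Ogden (2018) obtains an error $O_p(p/r)$ for balanced random intercept models. Katsevich (2024) gives a general expansion whose basic small parameter is $p^2/r$, and Katsevich and Katsevich (2026) extend the theory up to the concentration threshold, where $p/r$ ceases to be small. Spokoiny (2023) replaces $p$ by an effective dimension when approximating posteriors. Closer to the present problem, Chakrabarti and Ghosh (2006) extend the approximations of BGM to exponential families with $p$ and $r$ both growing, under restrictions that vary with the example. Our likelihood is special, but our conditions are necessary as well as sufficient, and $p/r$ may grow arbitrarily fast.

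Section 2 treats the Cauchy prior. Section 3 characterizes the exchangeable priors for which the approximation is valid in all dimensions. Section 4 characterizes those that improve on the order $p/r$ at all, using an inequality that holds for every proper prior density. Section 5 compares the theory with the numbers in BGM, and Section 6 is a discussion. The longer proofs are in Section 7.

## 2 The Laplace Approximation and the Cauchy Prior

The leading term in the formal expansion of (1) is $\nabla^2\pi_p/(2r\pi_p)$. For the standard normal prior, $\nabla^2\pi_p/\pi_p=p(c(x)-1)$. For the Cauchy prior $\pi_p(x)\propto(1+\|x\|^2)^{-(p+1)/2}$ of Zellner and Siow (1980), the terms of order $p$ cancel:
$$\frac{\nabla^2\pi_p}{\pi_p}=\frac{(p+1)(3\|x\|^2-p)}{(1+\|x\|^2)^2}.$$
In this respect the Cauchy prior resembles the harmonic prior $\|x\|^{2-p}$ of Stein (1981).

The cancellation extends to the whole error. If $\Lambda$ in (2) has a density $h$, extended by zero to $(-\infty,0]$, then
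$$m_{p,r}(x)=\int_0^\infty\phi_v(x)\,h(v-s)\,dv.\tag{3}$$
Thus the noise only translates the mixing density, whatever the dimension.

**Theorem 2.1** *Under the Cauchy prior, for all $p\ge1$, $r\ge4$ and $x\ne0$,*
$$1-\frac{2}{r\min\{c(x),1\}^2}\ \le\ \frac{BF_{21}}{BF_{21}^{KWP}}\ \le\ e^{9/(8r)}.\tag{4}$$
*For any fixed $r>0$, if $p\to\infty$ and $c(x)\to c\in(1/r,\infty)$, then*
$$R_{p,r}(x)\to-\frac32\log\Big(1-\frac1{rc}\Big)-\frac1{2c(rc-1)}.\tag{5}$$
*If instead $0<c\le1/r$, then $R_{p,r}(x)\to-\infty$.*

**Proof:** Here $h(v)\propto v^{-3/2}e^{-1/(2v)}$. By (3),
$$e^{R_{p,r}(x)}=E[h(V-s)/h(V)],$$
where $T=1/V$ is Gamma with shape $(p+1)/2$ and rate $(1+pc(x))/2$. Since $(\log h)'\ge-9/8$, the ratio inside the expectation is at most $e^{9s/8}$.

When $sT\le1/2$, the ratio equals
$$(1-sT)^{-3/2}\exp\Big\{-\frac{sT^2}{2(1-sT)}\Big\}\ge1-sT^2.$$
When $sT>1/2$ and $s\le1/4$, the same lower bound holds because it is negative. Finally,
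$$ET^2=\frac{(p+1)(p+3)}{(1+pc(x))^2}\le\frac2{\min\{c(x),1\}^2},$$
which gives (4).

As $p\to\infty$, $V\to c$ in probability. The ratio is a bounded continuous function of $V$, so $e^{R_{p,r}(x)}\to h(c-s)/h(c)$. This gives both limits. □

## 3 Validity and Invalidity in All Dimensions

For an infinite sequence of means, put
$$\tau^2=\liminf_{p\to\infty}\frac1p\sum_{i=1}^p\mu_i^2\in[0,\infty].$$
BGM prove consistency under $M_2$ at the sequences with $\tau^2>0$. Validity of the Laplace approximation at the same sequences determines the form of the prior.

**Theorem 3.1** *For an exchangeable prior, the following are equivalent.*

*(i) For every $a>0$, $\ \sup_p\epsilon_{p,r}(a,\infty)\to0$ as $r\to\infty$.*

*(ii) For every sequence $\mu$ with $\tau^2>0$, $\ R_{p,r}\to0$ in $P_\mu$-probability as $\min(p,r)\to\infty$.*

*(iii) The prior is a normal scale mixture, and $\Lambda$ has a positive density $h$ such that $\log h$ is uniformly continuous on $[a,\infty)$ for every $a>0$.*

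**Proof:** Assume (iii). Then
$$\theta(s)=\sup_{v\ge a/2}|h(v-s)/h(v)-1|\to0\qquad\text{as }s\to0.$$
If $c(x)\ge a$, the function $v\mapsto\phi_v(x)$ increases on $(0,a]$. Hence $\pi_p(x)\ge\phi_{a/2}(x)\Lambda[a/2,a]$, and splitting (3) at $a/2$ gives
$$\Big|\frac{m_{p,r}(x)}{\pi_p(x)}-1\Big|\le\theta(s)+\frac{\int|h(v-s)-h(v)|\,dv}{\Lambda[a/2,a]}.$$
The right side is free of $p$ and tends to zero, which proves (i).

Assume (i), and choose $a>0$ with $4a<\tau^2$. For large $p$,
$$P_\mu(c(x)<a)\le P_\mu(\|x-\mu\|^2>ap)\le 1/(ra),$$
so (ii) holds.

The main implication, from (ii) to (iii), is proved in Section 7.2. □

Condition (iii) holds for every centered spherical multivariate $t$ prior, and for $h(v)\propto(1+v)^{-k}$ with $k>1$. It fails for the Smooth Cauchy prior, whose mixing density is proportional to $v^{-1}(v-1)^{-1/2}$ on $(1,\infty)$ and vanishes on $(0,1)$. Schoenberg (1938) characterized the mixtures (2) by rotational symmetry. In Theorem 3.1 that symmetry is a conclusion, and no smoothness, moment or support condition on the prior is assumed.

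One might be content with an approximation that is accurate for data generated from the prior. The answer then changes. Write $G_v=G*N(0,v)$. Every distribution $G$ can be written uniquely as $G=H_V$, where $V\ge0$ and $H$ has no nondegenerate normal convolution factor (see Section 7.1). We call $V$ the *normal variance* of $G$. Under $\Pi$ the pair $(H,V)$ is random.

**Theorem 3.2** *For an exchangeable prior, let $x$ have the marginal density $m_{p,r}$. Then*
$$\sup_pP(|R_{p,r}(x)|>\delta)\to0\quad\text{as }r\to\infty,\text{ for every }\delta>0,$$
*if and only if the conditional distribution of $V$ given $H$ is almost surely absolutely continuous. If $V=0$ almost surely, then for each fixed $r$, $R_{p,r}(x)\to\infty$ in probability as $p\to\infty$.*

The proof is in Section 7.1. The condition holds for $G=F*N(0,\sigma^2)$ whenever $\sigma^2$ has a conditional density given the random distribution $F$. An example is a Dirichlet process location mixture of normals with an independent prior density on the bandwidth.

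In contrast, $V=0$ when the $\mu_i$ are conditionally iid Student $t$, double exponential or horseshoe, whatever the hyperprior on location and scale. Each of these distributions is a mixture of normals over variances arbitrarily close to zero, so its characteristic function is not $O(e^{-vt^2/2})$ for any $v>0$.

## 4 The Size of the Error as $p\to\infty$

We next ask how large the error must be when the prior is not of the form (2). The first result does not require exchangeability, and the prior in it may depend on $r$. For $A\subset\mathbb R^p$, let $\omega_a(A)$ be the probability that a ray from the origin, in a uniformly random direction, passes at distance less than $\sqrt{ap}$ from $A$.

**Theorem 4.1** *Let $\pi_p$ be any probability density on $\mathbb R^p$, let $0<a<b<\infty$, and put $N=\lceil2br\rceil$. For every Borel set $A\subset\{x:c(x)\le b/2\}$,*
$$\int_A\pi_p\ \le\ (N+1)\,e^{N\epsilon_{p,r}(a,b)}\,\{\omega_a(A)+2e^{-p/16}\}.\tag{6}$$

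Thus a prior that concentrates on an exponentially small set of directions pays with an error of order $p/r$, provided $\log r$ is small compared with $p$. The same argument describes the priors that avoid this cost.

**Corollary 4.1** *Let $r=r_p\ge1$ with $\log r=o(p)$, and let $\pi_p$ be any prior densities under which $c(\mu)$ is bounded in probability. Suppose that $\epsilon_{p,r}(a,b)=o(p/r)$ for all $0<a<b<\infty$. Then $\mu\sim\pi_p$ can be constructed together with $Z\sim N_p(0,I)$ and a variable $S\ge0$ independent of $Z$, so that*
$$p^{-1/2}\,\|\mu-\sqrt S\,Z\|\to0\quad\text{in probability}.$$

Both results are proved in Section 7.3. For exchangeable priors the conclusion becomes exact.

**Theorem 4.2** *Consider an exchangeable prior.*

*(a) If it is a normal scale mixture and $\Lambda$ has support $(0,\infty)$, then $\epsilon_{p,r}(a,b)=o(p/r)$ as $\min(p,r)\to\infty$, for all $0<a<b<\infty$.*

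*(b) Otherwise, there are $0<a<b<\infty$ and $\kappa>0$ such that*
$$\epsilon_{p,r}(a,b)\ge\kappa\,p/r\qquad\text{whenever } r\ge1/\kappa\ \text{ and }\ p\ge\kappa^{-1}\log r.$$

The proof is in Section 7.4. Except that $\Lambda$ need not have a density, the class in (a) is the one for which BGM prove consistency of the Bayes factor (their Theorem 3.1). The same class is therefore singled out by a purely numerical property. For every other exchangeable prior, the worst-case error is of at least the order found for the normal prior.

## 5 A Numerical Comparison

Table 1 of BGM reports $\log BF_{21}$ and its KWP approximation under the Cauchy prior, for $p=50$ and $r=2$. We compare the difference of those two columns with the limit (5), for all their entries with $c>1/r$.

| $c(x)$ | Error at $p=50$ | Limit as $p\to\infty$ |
|---|---|---|
| 1.0 | 0.484 | 0.540 |
| 1.5 | 0.437 | 0.442 |
| 2.0 | 0.350 | 0.348 |
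| 2.1 | 0.336 | 0.333 |
| 10.0 | 0.076 | 0.074 |

Table 1: Error of the Laplace approximation under the Cauchy prior, $r=2$

The errors are already close to their limits. From their Figure 1, where $c=0.8$ and $r=2$, BGM suspected that the error grows substantially with $p$. By (5), it converges to about $0.43$.

The Smooth Cauchy prior behaves differently. For $0<c<1$, Lemma 7.3 gives $R_{p,r}\sim p(c-1)/(2r)$ as $\min(p,r)\to\infty$. At $p=50$ and $r=2$, this expression is $-11.25$ for $c=0.1$ and $-6.25$ for $c=0.5$. The errors implied by Table 2 of BGM are $-9.13$ and $-5.91$.

## 6 Discussion

In Stone's problem, large dimension need not invalidate the Laplace approximation. Sampling noise adds $1/r$ to the normal variance of $G$, and with enough groups that change can be detected. The approximation ignores the change, so it works only if the prior is nearly indifferent to it. This is the content of Theorem 3.2.

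No prior can be indifferent at the boundary $V=0$. Validity at every alternative with $\tau^2>0$ therefore forces that boundary to be the null model itself. This is the content of Theorem 3.1.

Three restrictions should be kept in mind. The likelihood is normal with known variance. The expansion is about the maximum likelihood estimate; expansion about the posterior mode is exact for a normal prior and would need a different theory. Finally, the validity results do not cover $M_1$, where Theorem 2.1 shows that the error diverges for fixed $r$ even under the Cauchy prior.

## 7 Proofs

Let $Q_G$ be the law of an infinite iid sequence from $G$, and let $M(G)=\int u^2\,G(du)\in[0,\infty]$. For an exchangeable prior we take each $\pi_p$ symmetric in its arguments. Since $\mu_1$ has a density, $\Pi\{\delta_0\}=0$.

### 7.1 The Normal Variance

Define
$$v(G)=\sup\{v\ge0:G=F_v\text{ for some distribution }F\}.$$
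This is finite, because $G=F_v$ implies $|\hat G(t)|\le e^{-vt^2/2}$ for the characteristic function $\hat G$. Lévy's continuity theorem, applied to $\hat G(t)e^{vt^2/2}$, shows that the supremum is attained and that each set $\{G:v(G)\ge u\}$ is weakly closed. Normal factors can be cancelled from characteristic functions, so $v(G_s)=v(G)+s$.

It follows that $(H,v)\mapsto H_v$ is a continuous bijection from the Borel set $\{H:v(H)=0\}\times[0,\infty)$ onto the set of all distributions. It is therefore a Borel isomorphism. We regard $\Pi$ as the law of $(H,V)$, and write $\nu$ for the law of $H$ and $\Pi_s$ for the law of $(H,V+s)$.

The sequence of means has law $\int Q_G\,\Pi(dG)$, and the sequence of observations has law $\int Q_G\,\Pi_s(dG)$. Under either law, $G$ is almost surely the limit of the empirical distributions. Consequently, as $p\to\infty$,
$$d_p(s):=\tfrac12\int|m_{p,1/s}-\pi_p|\ \uparrow\ d(s):=\sup_B|\Pi_s(B)-\Pi(B)|.\tag{7}$$
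If $x\sim m_{p,r}$, then $d_p(s)=\frac12E|1-e^{-R_{p,r}}|=E(1-e^{-R_{p,r}})^+$. Hence
$$\tfrac12(1-e^{-\delta})P(|R_{p,r}|>\delta)\le d_p(s)\le\delta+P(|R_{p,r}|>\delta).\tag{8}$$

The following is a conditional form of the criterion of Plessner (1929) for absolute continuity.

**Lemma 7.1** *$d(s)\to0$ as $s\downarrow0$ if and only if $\Pi$ has a density $h(H,v)$ with respect to $\nu(dH)\,dv$.*

**Proof:** If the density exists, use continuity of translation in $L^1(dv)$ and dominated convergence in $H$. If it does not, there is a set $B$ that is null for $\nu(dH)\,dv$ and has $\Pi(B)>0$. By Fubini's theorem, $\int_0^\infty\Pi_s(B)\,ds=0$. Thus $d(s)\ge\Pi(B)$ for almost every $s$. □

**Proof of Theorem 3.2:** The equivalence follows from (7), (8) and Lemma 7.1. If $V=0$ almost surely, then $d(s)=1$. So, for each $K>0$,
$$P(R_{p,r}\le K)\le e^K\int\min(m_{p,r},\pi_p)=e^K(1-d_p(s))\to0.\qquad\square$$

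### 7.2 Necessity in Theorem 3.1

Assume (ii), and put
$$B_p(s,\delta)=\{x\in\mathbb R^\infty:|R_{p,1/s}(x_1,\dots,x_p)|>\delta\}.$$

**Part I: Uniformity.** We show that for all $a,\delta,\eta>0$ there is $s_0>0$ such that
$$\limsup_{p\to\infty}Q_{G_s}(B_p(s,\delta))\le\eta\qquad\text{whenever }0<s\le s_0\text{ and }M(G)>a.\tag{9}$$

Let $\mathcal S$ be the set of sequences with $\sum_{i\le p}\mu_i^2\ge ap$ for all $p$. It is closed in $\mathbb R^\infty$ with the product topology. By (ii), it is the union of the closed sets
$$\mathcal S_n=\{\mu\in\mathcal S:P_\mu(|R_{p,r}|>\delta)\le\eta/2\text{ for all }p,r\ge n\}.$$
By Baire's theorem, some $\mathcal S_n$ has an interior point $z$ relative to $\mathcal S$. Hence there is $k$ such that every $\mu\in\mathcal S$ beginning with $z_1,\dots,z_k$ belongs to $\mathcal S_n$. Put $s_0=1/n$.

Fix $s\le s_0$ and $G$ with $M(G)>a$. Take $\xi_i$ iid from $G$, and let
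$$\mu=(z_1,\dots,z_k,K,\xi_{k+2},\xi_{k+3},\dots).$$
The partial sums of $\xi_i^2-a$ are almost surely bounded below. So, for $K$ large enough, $\mu\in\mathcal S$ with probability at least $1-\eta/2$. The resulting law $\tilde Q$ of the observations satisfies $\tilde Q(B_p)\le\eta$ for $p\ge n$. Since $G_s$ has a positive density, $\tilde Q$ has a density $g(x_1,\dots,x_{k+1})$ with respect to $Q=Q_{G_s}$.

Let $f_p=Q(B_p\mid x_1,\dots,x_{k+1})-Q(B_p)$. The event $B_p$ is symmetric in the first $p$ coordinates. The corresponding variables for disjoint blocks of $k+1$ coordinates are therefore independent copies of $f_p$, and Bessel's inequality gives
$$\lfloor p/(k+1)\rfloor\,E_Qf_p^2\le1.$$
(This is a quantitative form of the zero-one law of Hewitt and Savage (1955).) As $|f_p|\le1$, it follows that $\tilde Q(B_p)-Q(B_p)=E_Q(gf_p)\to0$, which proves (9).

**Part II: The normal variance has a density.** Integrate (9) over $G\sim\Pi$ and apply Fatou's lemma. By (7) and (8),
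$$d(s)\le\delta+\eta+\Pi\{M(G)\le a\}\qquad(s\le s_0).$$
Since $\Pi\{\delta_0\}=0$, the right side can be made arbitrarily small. Lemma 7.1 then provides a density $h(H,v)$, which we set to zero for $v\le0$.

**Part III: The density varies slowly.** Let $\bar Q=\iint Q_{H_w}\,e^{-w}\,dw\,\nu(dH)$, and let $\bar q_p>0$ be the density of its first $p$ coordinates. Under $\bar Q$, the pair $(H,w)$ is a function of the sequence. The laws of the means and of the observations have densities $e^wh(H,w)$ and $e^wh(H,w-s)$ with respect to $\bar Q$. By martingale convergence, for almost every $(H,w)$,
$$\frac{\pi_p}{\bar q_p}\to e^wh(H,w),\qquad\frac{m_{p,1/s}}{\bar q_p}\to e^wh(H,w-s)\qquad Q_{H_w}\text{-almost surely}.$$

Take $w=v+s$, and apply (9) to $G=H_v$ with any $\eta<1$. Then $|R_{p,1/s}|\le\delta$ infinitely often, with positive probability. So for each $s\le s_0$,
$$e^{-\delta}h(H,v+s)\le h(H,v)\le e^{\delta}h(H,v+s)\tag{10}$$
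for almost every $(H,v)$ with $v>0$ and $M(H)+v>a$.

**Part IV: $H=\delta_0$ almost surely.** Suppose not, and choose $a>0$ with $\nu\{M(H)>3a\}>0$. Take $s_0\le a$ so that (9) and (10) hold with $\delta=\log2$ and $\eta=1/10$.

The set $\{M(H)>3a,\ s_0/2\le V\le s_0\}$ has positive probability. Otherwise, repeated use of (10) with $s=s_0/2$ would make $h$ vanish almost everywhere on $\{M(H)>3a\}$. By monotone convergence, there is then $L$ for which
$$C=\Big\{M(H)>3a,\quad s_0/2\le V\le s_0,\quad\int\min(u^2,L)\,H_V(du)>3a\Big\}$$
has positive probability.

Draw $(H,V)\sim\Pi$ and then $X\sim Q_{H_V}$, and write $X^p$ for the first $p$ coordinates. The vector $X^p$ can be read in two ways. It is a draw from the prior $\pi_p$. Given $(H,V)$, it is also a data set with precision $1/V$ and means iid from $H$.

The second reading allows us to apply (9) with $G=H$ and $s=V$. By Fatou's lemma,
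$$\limsup_pP\big(C,\ |R_{p,1/V}(X^p)|>\log2\big)\le P(C)/10.\tag{11}$$
We use the first reading to contradict this.

Let $q_{H,v}$ be the density of $p$ iid draws from $H_v$. Then
$$m_{p,1/s}=\iint q_{H,v+s}\,h(H,v)\,dv\,\nu(dH).$$
Let $\tilde m_s$ be the part of this integral over $\{M(H)+v\le a\}$, and put $T_p(s,x)=P(V>s\mid X^p=x)$. Applying (10) to the rest of the integral gives
$$m_{p,1/s}(x)\le\tilde m_s(x)+2\pi_p(x)\,T_p(s,x).\tag{12}$$
This holds for all $s\le s_0$ and all $x$ outside a null set that does not depend on $s$. We bound the two terms at $s=V$ and $x=X^p$.

The conditional distribution of $V$ given $X^p$ is continuous. Hence $U_p=T_p(V,X^p)$ is uniform on $(0,1)$ and independent of $X^p$. The event $C$ is determined by the whole sequence $X$, so $P(C\mid X^p)\to1_C$ in $L^1$. Therefore
$$P(C,\ U_p\le1/8)\to P(C)/8.\tag{13}$$

For the other term, let $D_p=\{x:p^{-1}\sum_i\min(x_i^2,L)>3a\}$. By the law of large numbers, $P(C,\ X^p\notin D_p)\to0$. For $s\le s_0$, the distributions mixed in $\tilde m_s$ have second moment at most $2a$. Hoeffding's inequality thus gives
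$$\int_{D_p}\tilde m_s\le e^{-2pa^2/L^2}.$$
Put $s_j=s_02^{-j/p}$. For $s_{j+1}\le s\le s_j$ we have $\phi_s\le\sqrt2\,\phi_{s_j}$, and so
$$\sup_{s_0/2\le s\le s_0}\tilde m_s\le m^*:=\sqrt2\sum_{j=0}^{p-1}\tilde m_{s_j}.$$
Since $X^p$ has density $\pi_p$,
$$P\big(X^p\in D_p,\ m^*(X^p)>\pi_p(X^p)/8\big)\le8\int_{D_p}m^*\le8\sqrt2\,p\,e^{-2pa^2/L^2}\to0.$$

Combining this with (12) and (13) yields
$$\liminf_pP\big(C,\ R_{p,1/V}(X^p)\le\log(3/8)\big)\ge P(C)/8,$$
which contradicts (11).

**Part V: Conclusion.** The prior is now a normal scale mixture with a mixing density $h(v)$. By (10) and Fubini's theorem,
$$\operatorname{ess\,sup}_Ih\le e^\delta\operatorname{ess\,inf}_Ih$$
for every interval $I\subset(a,\infty)$ of length at most $s_0=s_0(a,\delta)$. Because $\int h=1$, a chain of overlapping intervals shows that $h$ is essentially bounded away from $0$ and $\infty$ on compact subsets of $(0,\infty)$.

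The essential oscillation of $\log h$ on each such $I$ is at most $\delta$. The averages $t^{-1}\int_v^{v+t}\log h$ therefore converge as $t\downarrow0$, uniformly on each $[a,\infty)$, to a version of $\log h$ that is uniformly continuous there. This is (iii). □

### 7.3 The Inequality for General Priors

The idea is to draw from the prior, treat the draw as data, draw from the resulting posterior, and repeat. If the Laplace approximation were exact, this chain would be an $h$-transform of a Gaussian random walk in the sense of Doob (1957). Write $\epsilon=\epsilon_{p,r}(a,b)$, which we may assume finite, and $\Gamma=(N+1)e^{N\epsilon}$.

**Lemma 7.2** *A vector $\mu\sim\pi_p$ can be represented as $\mu=\xi+\sqrt{J/r}\,W$, with $J\in\{0,\dots,N\}$, so that for each $n$ and each Borel set $B$,*
$$P\big(J=n,\ (\xi,W)\in B\big)\le e^{N\epsilon}\iint_B\pi_p(y)\phi_1(w)\,dy\,dw.\tag{14}$$
*Moreover,*
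$$P\big(c(\mu)\le b/2,\ c(\xi)\ge a\big)\le2\Gamma e^{-p/16}.\tag{15}$$

**Proof:** Let $Y_0=\mu$. Given $Y_0,\dots,Y_j$, draw $Y_{j+1}$ from the density
$$y\mapsto\phi_s(Y_j-y)\,\pi_p(y)/m_{p,r}(Y_j).$$
Let $J$ be the smaller of $N$ and the first $j$ with $c(Y_j)\notin[a,b]$. Put $\xi=Y_J$, and put $W=(\mu-\xi)/\sqrt{Js}$ if $J\ge1$. If $J=0$, let $W$ be an independent standard normal vector; then (14) is immediate for $n=0$.

For $n\ge1$, the density of $(Y_0,\dots,Y_n)$ can be rearranged as
$$\pi_p(y_n)\prod_{j<n}\phi_s(y_j-y_{j+1})\ \prod_{j<n}\frac{\pi_p(y_j)}{m_{p,r}(y_j)}.$$
On $\{J=n\}$ the last product is at most $e^{N\epsilon}$ almost everywhere. Under the density formed by the other factors, $y_n$ has density $\pi_p$ and $(y_0-y_n)/\sqrt{ns}$ is an independent standard normal vector. This proves (14).

Now let
$$\mathcal E=\{\|W\|^2\ge p/2,\ \ \langle\xi,W\rangle\ge-\|\xi\|\sqrt{p/8}\}.$$
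If $W$ were standard normal and independent of $\xi$, each condition would fail with probability at most $e^{-p/16}$, by Chernoff's bound. Summing (14) over $n$ gives $P(\mathcal E^c)\le2\Gamma e^{-p/16}$.

Put $\alpha=\|\xi\|$ and $\beta=\sqrt{Js}\,\|W\|$. On $\mathcal E$ we have $\langle\xi,W\rangle\ge-\frac12\|\xi\|\|W\|$, and so
$$\|\mu\|^2\ge\alpha^2-\alpha\beta+\beta^2\ge\tfrac34\max(\alpha^2,\beta^2).$$
If also $c(\mu)\le b/2$, then $c(\xi)\le2b/3$ and $Js\le4b/3<Ns$. Thus the chain stopped before time $N$, and it did not stop above $b$. Hence $c(\xi)<a$, which proves (15). □

**Proof of Theorem 4.1:** If $\mu\in A$ and $c(\xi)<a$, the ray through $W$ passes at distance less than $\sqrt{ap}$ from $A$. By (14), this has probability at most $\Gamma\omega_a(A)$. Adding (15) gives (6). □

**Proof of Corollary 4.1:** We use the inequality of Talagrand (1996): a random vector $W$ with density $f$ can be coupled with $Z\sim N_p(0,I)$ so that $E\|W-Z\|^2\le2\int f\log(f/\phi_1)$.

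Fix $a<b$. By (14), the conditional density of $W$ given $J=n$ is at most $e^{N\epsilon}\phi_1/P(J=n)$. Apply Talagrand's inequality conditionally on $J$. This produces $Z$ independent of $J$, with
$$E\|W-Z\|^2\le2N\epsilon-2\sum_nP(J=n)\log P(J=n)\le2\log\Gamma=o(p).$$
Put $S=J/r$, which is at most $2b+1$. Then $\mu-\sqrt SZ=\xi+\sqrt S(W-Z)$, and (15) gives
$$\limsup_pP\big(\|\mu-\sqrt SZ\|>2\sqrt{ap}\big)\le\limsup_pP(c(\mu)>b/2).$$
Letting $a\downarrow0$ and $b\uparrow\infty$ sufficiently slowly with $p$ completes the proof. □

### 7.4 The Order of the Error for Exchangeable Priors

Put $\psi_c(w)=\log w+c/w$. This function decreases strictly on $(0,c]$ and increases strictly on $[c,\infty)$. Supports are taken relative to $(0,\infty)$.

**Lemma 7.3** *Consider a normal scale mixture and $c>0$, and suppose that $\psi_c$ has a unique minimizer $w_0$ on the support of $\Lambda$. If $\min(p,r)\to\infty$ and $c(x)\to c$, then*
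$$\frac rp\,R_{p,r}(x)\to\frac{c-w_0}{2w_0^2}.$$

**Proof:** We have $\phi_w(x)=(2\pi)^{-p/2}e^{-p\psi_{c(x)}(w)/2}$. Apply the mean value theorem to $t\mapsto\log\int\phi_{v+t}(x)\Lambda(dv)$. For some $t\in(0,s)$, and with $\Psi(v)=\psi_{c(x)}(v+t)$,
$$\frac rp\,R_{p,r}(x)=-\frac12\,\frac{\int\Psi'\,e^{-p\Psi/2}\,d\Lambda}{\int e^{-p\Psi/2}\,d\Lambda}.$$
The functions $\Psi$ and $\Psi'$ converge locally uniformly to $\psi_c$ and $\psi_c'$. Also $\psi_{c'}(w)\to\infty$ as $w\to0$ or $w\to\infty$, uniformly for $c'$ near $c$.

Let $U$ be a small neighborhood of $w_0$. There are $\lambda>0$ and a neighborhood $U'$ of $w_0$ such that, eventually, $\Psi\ge\psi_c(w_0)+2\lambda$ on the support outside $U$, while $\Psi\le\psi_c(w_0)+\lambda$ on $U'$. Further, $1+|\Psi'|\le Ke^{\Psi}$ for a constant $K$. The parts of both integrals outside $U$, divided by the denominator, are therefore $O(e^{-p\lambda/2}/\Lambda(U'))$. Shrinking $U$ gives the limit $-\psi_c'(w_0)/2$. □

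**Proof of Theorem 4.2**

**Case I: A normal scale mixture with full support.** Here $w_0=c$ for every $c$, so the limit in Lemma 7.3 is zero. Any sequence of points with $c(x)\in[a,b]$ has a subsequence along which $c(x)$ converges. This proves (a).

**Case II: A normal scale mixture without full support.** Some component of the complement of the support has an endpoint $w_0\in(0,\infty)$. For $c$ in that component and close enough to $w_0$, the unique minimizer of $\psi_c$ on the support is $w_0\ne c$. The limit in Lemma 7.3 is then nonzero. Since $R_{p,r}$ is continuous away from the origin, (b) holds with $[a,b]=[c/2,2c]$.

**Case III: Not a normal scale mixture.** Let $\rho$ be the Lévy metric, and let $\mathcal N=\{N(0,v):v\ge0\}$, which is closed. Write $F^x$ for the empirical distribution of the coordinates of $x$. We use the inequality of Massart (1990): the empirical distribution function of $p$ iid variables is at uniform distance more than $\delta$ from the true one with probability at most $2e^{-2p\delta^2}$. The uniform distance dominates $\rho$.

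Since $\Pi(\mathcal N)<1$, there is $\delta\in(0,1)$ with $\Pi\{\rho(G,\mathcal N)>4\delta\}>0$. Put $\lambda=\min(2\delta^2,1/16)$, and choose $\eta\in(0,\delta]$ with $1-\eta\ge e^{-\lambda/2}$. For some $L\ge1$, the set
$$\mathcal G=\{G:\rho(G,\mathcal N)>4\delta,\ \ G[-L,L]\ge1-\eta\}$$
has probability $\gamma=\Pi(\mathcal G)>0$. We apply Theorem 4.1 with $a=\delta^3$, $b=2L^2$ and
$$A=\{x\in[-L,L]^p:\rho(F^x,\mathcal N)>2\delta\}.$$

Given $G\in\mathcal G$, all $p$ means lie in $[-L,L]$ with probability at least $e^{-\lambda p/2}$. Conditionally on that event, they are iid from a distribution within $\eta\le\delta$ of $G$. Massart's inequality gives, for large $p$,
$$\int_A\pi_p\ge\frac\gamma2\,e^{-\lambda p/2}.$$

Next let $Z\sim N_p(0,I)$, and suppose that $\|tZ-x\|^2<\delta^3p$ for some $t\ge0$ and $x\in A$. Fewer than $\delta p$ coordinates of $tZ$ and $x$ differ by more than $\delta$. Hence $\rho(F^{tZ},F^x)\le\delta$, and so $\rho(F^{tZ},N(0,t^2))>\delta$. This forces $t>0$. The uniform distance is scale invariant, so $F^Z$ is at uniform distance more than $\delta$ from $N(0,1)$. Therefore
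$$\omega_a(A)\le2e^{-2p\delta^2}.$$

Substituting both bounds into (6) gives, for large $p$,
$$\epsilon_{p,r}(a,b)\ge\frac1N\Big\{\frac{\lambda p}2-\log\frac{8(N+1)}\gamma\Big\},\qquad N=\lceil2br\rceil.$$
This yields (b) for $\kappa$ sufficiently small. □
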